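# On the Cost of Perturbing Degenerate Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct bimatrix games with $O(k)$ strategies per player on which every small perturbation slows the Lemke–Howson algorithm exponentially. For every missing label and every nondegenerate game within a suitable inverse-polynomial distance, the algorithm spends at least $2^k$ consecutive pivots at one pair of vertices of the original best-response polytopes. A different tie-breaking visits the same vertices in $O(k)$ pivots. We also show that computing how the lexicographic rule leaves a degenerate pair of vertices is PSPACE-hard under Turing reductions.

## 1 Introduction

The algorithm of Lemke and Howson [2] finds a Nash equilibrium of a bimatrix game by pivoting on two polytopes. Savani and von Stengel [4], building on Morris [5], gave nondegenerate games in which all its paths are exponentially long. Goldberg, Papadimitriou and Savani [6] proved that computing any of the equilibria it can reach is PSPACE-complete. In a degenerate game the path need not be unique, and Du [1] proved that recognizing such games is NP-complete. The usual remedy is to skip the test and perturb the game, either numerically or through the lexicographic rule [3]. Du ends by asking how this remedy affects the efficiency of the algorithm.

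In this paper, we show that the price can be exponential, however the small perturbation and the missing label are chosen. The lower bounds of [4, 5] count edges. In our games the algorithm crosses only linearly many edges of the original polytopes, and linearly many pivots suffice to cross them. The whole exponential cost is therefore due to perturbing. The construction can hide any tie-free Lemke–Howson computation inside one degenerate pair of vertices. Thus, while detecting degeneracy is NP-complete, predicting its lexicographic resolution is PSPACE-hard.

## 2 Preliminaries

### 2.1 Definitions

The best-response polytopes of an $m\times n$ game $(A,B)$ are
$$P=\{x\ge0:\ v=\mathbf 1-B^Tx\ge0\},\qquad Q=\{y\ge0:\ w=\mathbf 1-Ay\ge0\}.$$
The variable $x_i$ and the slack $w_i$ are *complements* and carry the label of row $i$. Likewise, $y_j$ and $v_j$ carry the label of column $j$.

We allow payoffs of either sign, provided $P$ and $Q$ are bounded. Adding a constant $D\ge0$ to $A$ maps $Q$ onto the new polytope by $y\mapsto y/(1+D\mathbf 1^Ty)$. This multiplies all variables and slacks by the same positive factor, so it does not change the paths defined below. The same holds for $B$ and for positive scaling. We specify games by slack equations with positive constant terms. Dividing each equation by its constant gives the payoffs.

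The *dictionary* of a basis expresses the basic variables in terms of the nonbasic ones. The basis is *strictly feasible* if all constants in its dictionary are positive.

**Definition 1.** [3] (Nondegenerate) A game is *nondegenerate* if no mixed strategy has more pure best responses than the size of its support. Equivalently, every feasible basis of $P$ and of $Q$ is strictly feasible.

**Definition 2.** (Path) A *path* for a given *missing label* is a sequence of pivots starting from the two slack bases. The strategy variable of that label enters first. Each leaving variable attains the minimum ratio, with ties broken arbitrarily, and its complement enters next. The path ends when a variable with the missing label leaves.

A pivot is *degenerate* if its step length is zero. A *stall* is a run of consecutive degenerate pivots, so neither vertex moves during a stall. In a *relaxed path*, the ratio test is waived in $Q$: any basic variable that decreases may leave.

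**Definition 3.** (Perturbation) A *$\delta$-perturbation* of a game is a nondegenerate game of the same size whose payoffs differ from the original ones by at most $\delta$.

The lexicographic rule replaces the constants by $1+\lambda,1+\lambda^2,\dots$, in some order, for a tiny $\lambda>0$. Its path is therefore the path of a $\delta$-perturbation, for every $\delta>0$.

**Definition 4.** (Stable) Let $U$ be a positive integer. A path or relaxed path is *$U$-proper* if

- its last leaving variable is the slack of the missing label, and
- its final dictionaries for $P$ and $Q$ have coefficients in $[-U,U]$ and constants in $[1/U,U]$.

A game is *$U$-stable* for a label if

- every game within $1/U$ of it has payoffs in $[-U,U]$ and polytopes with all coordinates at most $U$, and
- the path of every $(1/U)$-perturbation is a $U$-proper path of the game itself.

We use two elementary facts.

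**(F1)** Suppose a dictionary has entries at most $M$ in absolute value. Changing the payoffs by at most $\delta$ changes these entries by at most $\delta\cdot\mathrm{poly}(M,m,n)$, provided $\delta$ is below a suitable inverse polynomial. This holds because the dictionary contains the inverse of the basis matrix.

**(F2)** A pivot between two strictly feasible bases is the only pivot possible for its entering variable.

### 2.2 Stalling in Linear Programming and in Bimatrix Games

Particular simplex rules can stall for exponentially many pivots [7], and perturbation can make vertex enumeration superpolynomially more expensive [8]. On the other hand, a short sequence of degenerate simplex pivots always exists [9], even when a shadow edge is prescribed as the exit [10]. Those results use the freedom to choose the entering variable. The Lemke–Howson algorithm has no such freedom, and a perturbation fixes its remaining choices.

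It is easy to make *some* perturbation bad: perturb a constant game into a small copy of a hard game. But the same constant game can be perturbed into an easy one. Our task is to build a vertex at which all perturbations behave alike.

The closest earlier idea is due to Black [11], who uses thin normal cones to make every shadow path from a vertex long. We also squeeze a cone of possible choices toward one direction. Here the perturbation does not initially lie in a pointed cone, it can change every coefficient, and both polytopes must stall at once. Our base game uses repeated folding, as in Murty's examples [12]. Using several copies of a game to handle all labels follows [6].

## 3 The Main Theorem

**Theorem 1.** *There is a constant $C$ such that, for every $k\ge2$, one can compute in time polynomial in $k$ a game $\Gamma_k$ with $O(k)$ strategies per player, payoffs in $[0,1]$, and the following property. Take any missing label and any $k^{-C}$-perturbation of $\Gamma_k$, and let $\Pi$ be the path of the perturbed game.*

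1. *$\Pi$ is also a path of $\Gamma_k$. There it consists of a stall of at least $2^k$ pivots and $O(k)$ other pivots.*
2. *For the same label, $\Gamma_k$ has a path of $O(k)$ pivots that visits the same pairs of vertices in the same order.*

The exponent is optimal up to a constant factor, because there are only $2^{O(k)}$ pairs of bases and $\Pi$ repeats none.

**The construction:** We start with a game that has a long path and a short relaxed path (Lemma 1). Lemma 2 collapses one of its polytopes into a vertex, in such a way that every perturbation reopens that vertex into nearly the same polytope. We apply it once for each player. Lemma 3 then directs all labels into the resulting path.

**Lemma 1.** *There is a $(4k+1)\times(4k+1)$ game $G_k$ that is $U$-stable for column $0$, with $U=k^{O(1)}$. It has a single path $\pi$ for this label, of length $8\cdot2^k-6$. It also has a $U$-proper relaxed path $\pi'$ of length $10$ with the same final bases.*

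*Proof.* Index rows and columns by $0$ and by the pairs $(i,a)$ with $1\le i\le k$ and $1\le a\le4$. Let $P$ be the cube $v=\mathbf 1-x$. Put
$$u_0=y_0,\qquad u_i=5(y_{i1}-y_{i2}-y_{i3}+y_{i4}),$$
and define $Q$ by
$$w_{ia}=a-u_{i-1}+y_{ia},\qquad w_0=30k-\mathbf 1^Ty .$$

When one of $y_{ia},w_{ia}$ leaves, a single pivot in the cube makes the other one enter. So the path follows the curve $y_{ia}=\max(0,u_{i-1}-a)$, parametrized by $y_0$. On this curve $u_i=\varphi(u_{i-1})$, where $\varphi$ is $0$ outside $[1,4]$, equals $5$ on $[2,3]$, and is linear on $[1,2]$ and on $[3,4]$.

For $y_0\le5$ we have $w_0\ge15k$. For $y_0\ge5$ we have $u_1=\dots=u_k=0$, and $w_0$ vanishes at $y_0=6k+2$. Then $x_0$ enters and $v_0$ leaves.

The intermediate vertices of $Q$ occur when some $u_{i-1}$ equals some $a\in\{1,2,3,4\}$. This happens $2^{i-1}$ times for each pair $(i,a)$. At such a vertex, $u_j\in\{0,5\}$ for $j\ge i$. By backward induction, $u_j\in[1.2,1.8]\cup[3.2,3.8]$ for $j<i-1$. Thus these vertices are distinct, and every basic variable is at least $1/5$. The path has $2\bigl(4(2^k-1)+1\bigr)$ pivots.

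To bound the dictionary at such a vertex, keep the basis and change each constant by at most $1$.

- Since $y_{ia}=w_{ia}=0$, the value $u_{i-1}$ changes by at most $1$. Hence $u_i$ changes by $O(1)$.
- For $j>i$, the basis selects a flat piece of $\varphi$, so $u_j$ changes by $O(1)$.
- For $j<i$, it selects a piece of slope $\pm5$. So the change in $u_{j-1}$ is at most one fifth of the change in $u_j$, plus $O(1)$.

All $u_j$ therefore change by $O(1)$, and the inverse of the basis matrix has entries $O(k)$. The same bound is immediate for the first and last bases and for the cube. By (F1) and (F2), every game within $k^{-O(1)}$ has the path $\pi$. Its polytopes remain polynomially bounded because of $w_0$ and the cube constraints.

For $\pi'$, let $w_{11},w_{12},w_{13},w_{14},w_0$ leave in this order in $Q$. Each of them decreases at its turn, since $y_0$ increases. The final bases are those of $\pi$. □

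In the next two lemmas, $S=(A,B)$ is an $m\times n$ game, and *poly* means bounded by a fixed polynomial in $U,m,n$. We write $O(\delta)$ for a number or matrix whose entries are at most $\delta\cdot\text{poly}$ in absolute value. We take $\delta=1/U'$, where $U'$ is a sufficiently large polynomial in $U,m,n$.

**Lemma 2.** *Let $S$ be $U$-stable for column $1$. One can construct in polynomial time a $(2m+3)\times(4m+2n+5)$ game $\Gamma$ with the following properties for the missing label row $0$.*

*(a) For each other row $r$, every $U$-proper relaxed path $\pi$ of $S$ extends to a $U'$-proper path $\pi^r$ of $\Gamma$. This path consists of $2m+5$ pivots, a copy of $\pi$, and one last pivot. The added pivots depend only on $r$. In the copy, all pivots in $Q$ are degenerate, and a pivot in $P$ is degenerate exactly when it is degenerate in $S$.*

*(b) The path of every $\delta$-perturbation of $\Gamma$ is $\pi^r$ for some $r$, where $\pi$ is the path of a $(1/U)$-perturbation of $S$. Moreover, $\Gamma$ is $U'$-stable.*

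*Proof.* Set
$$\eta=\frac1{2U^2},\qquad\theta=\frac1{8(m+1)},\qquad\kappa=\frac\theta{2U},\qquad\Lambda=8mU.$$
Let $J$ be the all-ones matrix indexed by $0,\dots,m$, and put
$$K=(J+\eta I)^{-1}=\frac1\eta\Bigl(I-\frac{J}{m+1+\eta}\Bigr).$$

For $g\in\{1,2\}$, write $g'=3-g$ and $R_g=\{(g,0),\dots,(g,m)\}$. The rows of $\Gamma$ are $0$ and the members of $R_1\cup R_2$. We name the columns by their variables:
$$h,\qquad c_r\ (r\in R_1\cup R_2),\qquad s^g_1,\dots,s^g_m,\qquad y^g_1,\dots,y^g_n,\qquad t^g .$$
Define vectors $z^g$ by
$$z^g_0=\sum_{r\in R_{g'}}c_r-t^g,\qquad z^g_i=s^g_i+(Ay^g)_i-t^g\quad(1\le i\le m).$$
The row slacks are
$$w_0=2-(\text{sum of all column variables}),$$
$$w_{(g,i)}=1-h-(Kz^g)_i+\sum_{r\in R_g\setminus\{(g,i)\}}c_r .$$

For the other polytope, put $X_g=\sum_{r\in R_g}x_r$ and
$$\ell^g_i=1+\theta-X_{g'}-\tfrac12x_{(g,i-1)}\qquad(1\le i\le m+1),$$
$$f^g_j=\kappa-\sum_{i=1}^mB_{ij}\ell^g_i+\Lambda\ell^g_{m+1}\qquad(1\le j\le n).$$
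The column slacks are as follows.

| column | $h$ | $c_r$ | $s^g_i$ | $y^g_1$ | $y^g_j\ (j\ge2)$ | $t^g$ |
|---|---|---|---|---|---|---|
| slack | $1-x_0$ | $1-x_r$ | $\ell^g_i$ | $\ell^g_{m+1}$ | $f^g_j$ | $f^g_1$ |

All constant terms are at least $1$, and all entries are poly. The slacks of row $0$ and of the columns $h,c_r$ keep all coordinates at most $4$ in every game within $\delta$. Fix a $\delta$-perturbation $\tilde\Gamma$. We follow $\Gamma$ and $\tilde\Gamma$ together.

*Step 1: the initial pivots.* First $x_0$ enters and the slack of $h$ leaves. Then $h$ enters. In $\Gamma$, all rows other than $0$ tie at $h=1$. In $\tilde\Gamma$, one of them leaves. Call it $r$, and choose $g$ so that $r\in R_{g'}$. The remaining rows of $R_1\cup R_2$ now have positive slacks $p_{r'}=O(\delta)$ in $\tilde\Gamma$. We drop the superscript $g$ and write $c=c_r$.

We claim that the next pivots are these:

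- $x_r$ enters and the slack of $c$ leaves.
- For $q=0,\dots,m$ in turn, $c$ (if $q=0$) or $s_q$ (if $q\ge1$) enters and $w_{(g,q)}$ leaves. Then $x_{(g,q)}$ enters and $\ell_{q+1}$ leaves.

Consider first the pivots in $P$, in the game $\Gamma$. Before $x_r$ enters, all $\ell$'s equal $1+\theta$. At each later basis in the list, $x_r=1$ and $x_{(g,i)}\in\{0,2\theta\}$, so $X_g\le1/4$. Hence $\ell^{g'}_i\in[1/4,2]$, which gives $f^{g'}_j\ge\kappa$. Also $\ell_i\in\{0,\theta\}$, and $\ell_{m+1}$ is the last to vanish, which gives $f_j\ge\kappa$. Thus every basic variable is at least $\kappa$. The dictionaries follow by substituting for $x_0$, $x_r$ and the basic $x_{(g,i)}$, and are poly. By (F1) and (F2), these pivots are forced in both games.

Now consider $Q$. Set $w_r=0$, and set all column variables other than $h,c,s,y,t$ to zero. With $w^g=(w_{(g,i)})_{i=0}^m$, the equations of $\Gamma$ become
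$$h=1,\qquad w_{r'}=c\quad(r'\in R_{g'}\setminus\{r\}),\qquad w^g=-Kz,\qquad z=(c-t,\ s+Ay-t\mathbf 1).\tag{1}$$
At stage $q$ we have $y=0$ and $t=0$, and $z_q$ is entering. Write $(Kz)_i=(z_i-\mu)/\eta$, where $\mu=\mathbf 1^Tz/(m+1+\eta)$. The tight rows give $z_i=\mu$ for $i<q$, and $z_i=0$ for $i>q$. Therefore
$$\mu=\frac{z_q}{m+1+\eta-q}.$$
So $w_{(g,q)}$ decreases at rate at least $1/2$. The variables $z_i$ with $i<q$, the slacks $w_{(g,i)}$ with $i>q$, and the slacks $w_{r'}$ in (1) all increase at rate at least $1/(m+2)$. The only other basic variables are $h=w_0=1$.

These dictionaries are poly, since $K$ is positive definite with least eigenvalue above $1/(m+2)$. By (F1), the rates have the same signs in $\tilde\Gamma$, where the step length is $O(\delta)$. Hence $w_{(g,q)}$ leaves in both games. This proves the claim. We have made $2m+5$ pivots, and $y_1$ enters next.

*Step 2: a copy of $P$.* In the current dictionary for $P$, let $\ell=(\ell_1,\dots,\ell_m)$ vary and keep the other nonbasic variables at zero. In $\Gamma$ we get
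$$f=\kappa\mathbf 1-B^T\ell,\qquad x_{(g,i-1)}=2(\theta-\ell_i).$$
For $0\le\ell_i\le\kappa U=\theta/2$, the estimates of Step 1 show that all basic variables other than $f$ are at least $\kappa$. Thus this face is a copy of the polytope $P$ of $S$, scaled by $\kappa$.

In $\tilde\Gamma$ the dictionary changes by $O(\delta)$. The face is then a scaled copy of the polytope of a matrix $\tilde B=B+O(\delta)$, and the other basic variables remain positive on it.

*Step 3: a copy of $Q$.* In the current dictionary for $Q$, let only $y$ vary. In $\Gamma$, (1) gives
$$s+Ay=0,\qquad c=0,\qquad h=1.\tag{2}$$
In $\tilde\Gamma$, let $p$ be the vector of the numbers $p_{r'}$ for $r'\in R_g$, and put $\sigma=\mathbf 1^Tp>0$. The dictionary obtained after the second pivot gives
$$w^g=p-Kz+O(\delta)\,(c,s,y).$$
The key point is that
$$K^{-1}p=\sigma\mathbf 1+\eta p\in[\sigma,(1+\eta)\sigma]^{m+1},$$
whatever the positive vector $p$ may be. Solving $w^g=0$ yields
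$$c=\sigma d_0+O(\delta)\,y,\qquad s=\sigma(d_1,\dots,d_m)^T-(A+O(\delta))\,y,$$
where every $d_i$ lies in $[1-O(\delta),\,1+\eta+O(\delta)]$.

Divide the equation for $s_i$ by $\sigma d_i$. The conditions $y,s\ge0$ now say that $y/\sigma$ lies in the polytope of a matrix $\tilde A$ with
$$|\tilde A_{ij}-A_{ij}|\le U\eta+O(\delta)\le1/U.$$
By stability, $y_j\le U\sigma$ on this polytope. Hence $c\ge\sigma/2$, and for $r'\in R_{g'}\setminus\{r\}$,
$$w_{r'}\ge p_{r'}+c-O(\delta)\sigma>0.$$
Also $h$ and $w_0$ are $1+O(\delta)$, since $\sigma=O(\delta)$. So the whole scaled polytope of $\tilde A$ is a face of the polytope of $\tilde\Gamma$.

*Step 4: the copy of the path.* Identify $\ell,f,y,s$ with the variables $x,v,y,w$ of $S$. This respects all complementary pairs except that of the missing label: the complement of $f_1$ is $t$.

Every feasible basis of $(\tilde A,\tilde B)$ extends to a feasible basis of $\tilde\Gamma$. So $(\tilde A,\tilde B)$ is nondegenerate, and it is a $(1/U)$-perturbation of $S$. The game $\tilde\Gamma$ follows its path $\pi$, which is $U$-proper by stability. In particular, $y_1$ never leaves and $f_1$ leaves last.

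In $\Gamma$, equation (2) has the coefficients of $S$ and zero constants. Any decreasing variable among $y,s$ may therefore leave, in a degenerate pivot. Together with Step 2, this shows that every $U$-proper relaxed path of $S$ can be copied, with the stated degenerate pivots.

*Step 5: the last pivot.* Now $t$ enters. By (1), $c=w_{r'}=t$ and $s+Ay=t\mathbf 1$. Thus $(y,s)$ equals $t$ times the final basic solution of $\pi$ in $Q$. All basic variables other than $h$ and $w_0$ increase at rate at least $1/U$, while $h$ stays at $1$.

The current dictionaries are poly, because they arise from those of Steps 2 and 3 through the inverses of the final basis matrices of $\pi$. By (F1), $w_0$ is the leaving variable in both games. In $\Gamma$ it leaves at a value $t\ge1/\text{poly}$, and the pivot element has absolute value at least $1$. Hence $\pi^r$ is $U'$-proper. This proves (a) and (b). □

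**Lemma 3.** *Let $S$ be $U$-stable for row $0$. One can construct in polynomial time a $3(m+1)\times3(n+1)$ game $\Gamma$, with poly payoffs, such that the following hold for every missing label.*

*(a) Every $U$-proper path of $S$ extends to a path of $\Gamma$ by adding at most five pivots at its ends. The added pivots depend only on the label, and degenerate pivots remain degenerate.*

*(b) The path of every $\delta$-perturbation of $\Gamma$ is the extension of the path of a $(1/U)$-perturbation of $S$.*

*Proof.* For each $b\in\mathbb Z_3$, take row variables $x^b\in\mathbb R^m$ and $z_b$, and column variables $y^b\in\mathbb R^n$ and $e_b$. Put $X_b=\mathbf 1^Tx^b$, $Y_b=\mathbf 1^Ty^b$ and $\theta=1/(8U^2(m+n))$. The slacks are
$$\alpha_b=1-z_b-X_{b-1},\qquad v^b=(\theta+\alpha_b)\mathbf 1-\frac{B^Tx^b}{2U},$$
$$\beta_b=1-e_b-Y_{b-1},\qquad w^b=(\theta+\beta_b)\mathbf 1-\frac{Ay^b}{2U}.$$
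The complementary pairs are $(e_b,\alpha_b)$, $(x^b_0,\beta_b)$, $(z_b,w^b_0)$, $(y^b_j,v^b_j)$, and $(x^b_i,w^b_i)$ for $i\ne0$. The slacks $\alpha_b,\beta_b$ keep the polytopes bounded, also under perturbation. We write pivots as (entering, leaving).

Suppose the missing label is a row. Its variable $\xi$ occurs in exactly one $\alpha_b$. The extended path is
$$(\xi,\alpha_b),\quad(e_b,\beta_b),\quad\text{the path of $S$ in copy $b$},\quad(z_b,\xi).$$
If $\xi=z_b$, the last pivot is omitted, because the path ends when $w^b_0$ leaves.

Suppose instead that the missing label is a column. Its variable $\zeta$ occurs in exactly one slack $\beta_{b-1}$. Begin with $(\zeta,\beta_{b-1})$, continue as above with $\xi=x^{b-1}_0$, and finish with $(\beta_{b-1},\zeta)$.

In each added pivot, the entering variable rises to $1$. When $\alpha_b=\beta_b=0$, the constraints of copy $b$ describe the polytopes of $S$ scaled by $2U\theta$, so $X_b,Y_b\le1/4$. The variables $\xi$ and $\zeta$ contribute at most $1/2$ to the terms involving $B$ and $A$. It follows that every basic variable outside $x^b,v^b,y^b,w^b$ is at least $\theta$ at all these bases.

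During the opening pivots, $v^b$ and $w^b$ are also at least $\theta$. During the closing pivots, the basic variables among $x^b,v^b,y^b,w^b$ do not change, and properness makes them at least $\theta/U$. This proves (a).

The dictionaries at the added pivots are poly, by substitution and properness. So (F1) and (F2) force these pivots in a $\delta$-perturbation. As in Steps 2 and 4 above, the faces $\alpha_b=0$ and $\beta_b=0$, with the other nonbasic variables outside copy $b$ held at zero, are then scaled copies of the polytopes of a nondegenerate game within $O(\delta)\le1/U$ of $S$. This proves (b). □

*Proof of Theorem 1.* Apply Lemma 2 to $G_k$. Exchange the players, so that the missing label is again a column, and apply Lemma 2 a second time. Then apply Lemma 3. Finally, add a constant and rescale so that all payoffs lie in $[1/4,3/4]$. This gives $\Gamma_k$. Each step multiplies the number of strategies by at most a constant, and each changes the admissible perturbation radius polynomially.

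Fix a label and a $k^{-C}$-perturbation, with $C$ large enough. By parts (b) of the lemmas, $\Pi$ arises from the path $\pi$ of $G_k$ by three successive extensions. By parts (a), $\Pi$ is a path of $\Gamma_k$ with $O(k)$ added pivots. The first extension makes the pivots of $\pi$ in $Q$ degenerate. The second keeps them degenerate and makes the pivots in $P$ degenerate too. The third preserves both properties. Thus the copy of $\pi$ is a stall of $8\cdot2^k-6\ge2^k$ pivots.

Apply the same three extensions to $\pi'$. The result is a path of $\Gamma_k$ in which this stall is replaced by a stall of ten pivots, with the same first and last bases. All other pivots agree with those of $\Pi$. □

**Corollary 1.** On $\Gamma_k$, the lexicographic rule takes at least $2^k$ pivots for every missing label and every order of the constraints. With probability one, the same holds for any random payoff perturbation that has a density and is bounded by $k^{-C}$ in each entry.

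The long path of $G_k$ can be replaced by an arbitrary computation of the algorithm.

**Theorem 2.** *Let $G$ be a rational $m\times n$ game with a label whose path has $L$ pivots and meets no tie. One can compute in polynomial time a game $\Gamma$ with $O(m+n)$ strategies per player, and a number $\delta>0$, with the following property. For every missing label, the path of every $\delta$-perturbation of $\Gamma$ is a path of $\Gamma$ consisting of a stall of at least $L$ pivots and $O(m+n)$ other pivots. The final bases for $G$ can be read from its final bases in polynomial time.*

*Proof.* Assume that the payoffs are positive and that the label is column $1$. Let $V$ bound the payoffs and the coordinates of both polytopes. We first make the path end with the slack of the missing label. Add a column $0$ and rows $a,b$, subtract $x_a$ from $v_1$, and set
$$v_0=1-x_b,\qquad w_a=1-y_0,\qquad w_b=\frac1{2V}+nVy_0-\sum_{j\ge1}y_j .$$

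For the missing label column $0$, the path begins with $(y_0,w_a)$ and $(x_a,v_1)$. It then copies the old path, with $x_a$ in the role of the old $v_1$. If the old path ends with $y_1$ leaving, the next pivot is $(v_1,x_a)$. In either case $x_a$ leaves, $w_a$ enters, and $y_0$ decreases.

Some old row is tight at the old endpoint, so $\sum_{j\ge1}y_j\ge1/V$. Hence $w_b$ leaves before $y_0$ reaches zero. The last pivot is $(x_b,v_0)$.

This path meets no tie. By Cramer's rule, (F1) and (F2), the new game is $U$-stable for a computable $U$ of polynomial bit length. Now apply Lemmas 2 and 3 as in the proof of Theorem 1. Their closing pivots leave the copied bases intact. The copies in use are identified by which of the variables $t^g$ and $e_b$ are basic. □

To *skip a stall* is the following task. Given a game, a label and a pair of bases on the lexicographic path, compute the first later pair of bases on that path whose vertices differ from the current ones, or the final pair if there is none.

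**Corollary 2.** Skipping a stall is PSPACE-hard under polynomial-time Turing reductions.

*Proof.* By [6], it is PSPACE-hard to compute any equilibrium that the Lemke–Howson algorithm can reach in a given game. This includes the one reached by the lexicographic rule. By Cramer's rule, that rule is realized by an explicit $\lambda$ of polynomial bit length, which gives a game $G$ whose path meets no tie. Construct $\Gamma$ by Theorem 2. After $O(m+n)$ skips we have the final bases of the lexicographic path of $\Gamma$. These give the final bases for $G$, and hence the required equilibrium. □

## 4 Conclusion and Future Works

Perturbation always resolves degeneracy, but it can turn a Lemke–Howson path of linear length into one of exponential length. In our games this happens for every missing label and every perturbation within an inverse-polynomial radius, even one chosen with full knowledge of the game.

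Our bound concerns a perturbation that is fixed during the run. It does not cover rules that change the perturbation along the way, and it would be interesting to know what an efficient rule of that kind can guarantee. Our payoffs also take more than two values. We do not know whether the same separation occurs in win-lose games, where degeneracy is easy to recognize.
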